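\documentclass[reqno,11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\Pro}{\mathbb P}
\newcommand{\Exp}{\mathbb E}
\newcommand{\ee}{\mathrm e}
\newcommand{\one}{\mathbf 1}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Localization in Chung-Lu random graphs]{A sharp localization criterion for the principal eigenvector of Chung-Lu random graphs}
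\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Chung-Lu random graphs whose largest expected degree $M$ satisfies $(\log n)^{100}\le M\ll\sqrt{m_1}$, where $m_1$ is the sum of the expected degrees. The expected degrees are otherwise arbitrary. We identify an explicit index of the degree sequence that decides whether the principal eigenvector of the adjacency matrix is localized. When the index stays below $1$, the eigenvector concentrates on a single star, and we determine the asymptotic law of the principal eigenvalue. When it stays above $1$, all entries of the eigenvector are small, and we determine its profile. If $M\le m_1^{2/5-\varepsilon}$, then no intermediate behaviour occurs even at the critical value. For power laws with exponent in $(2,3)$ and polynomially large $M$, the threshold differs from the usual heuristic one by a logarithmic factor.
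\end{abstract}

\keywords{Chung-Lu random graph; principal eigenvalue and eigenvector; localization; power law}
\maketitle

\section{Introduction, main results and discussion}

\subsection{Introduction}

The principal eigenvector of a network is used to rank its vertices and to predict where an epidemic first becomes active. Both uses change character when the eigenvector collapses onto the neighbourhood of one vertex. In this paper we determine for which Chung-Lu random graphs this happens.

\subsubsection{Setting}

Given positive numbers $d_1,\dots,d_n$, put $m_k=\sum_id_i^k$ and $M=\max_id_i$. In the Chung-Lu random graph the vertices $i$ and $j$ are joined with probability $p_{ij}=d_id_j/m_1$, independently for all $i\le j$. Two structures compete for the largest eigenvalue $\lambda_1$ of the adjacency matrix $A$. The matrix $\Exp[A]$ has rank one, with eigenvalue $\kappa=m_2/m_1$. The star around a vertex of degree $M$ has eigenvalue $\sqrt M$.

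\subsubsection{Principal eigenvalue and eigenvector}

For Erd\H os-R\'enyi graphs, Krivelevich and Sudakov \cite{KS} showed that $\lambda_1$ is asymptotic to the larger of the mean degree and the square root of the maximum degree. Chung, Lu and Vu \cite{CLV} proved that $\lambda_1\sim\kappa$ when $\kappa>\sqrt M\log n$ and that $\lambda_1\sim\sqrt M$ when $\sqrt M>\kappa(\log n)^2$. They also showed that $\max\{\kappa,\sqrt M\}$ can be the wrong answer in between. Dionigi, Garlaschelli, Hazra, den Hollander and Mandjes \cite{DGHHM} proved central limit theorems for $\lambda_1$ and its eigenvector $v_1$ when all $d_i$ are comparable. They point out that this last assumption is far from optimal, ask about power laws, and leave localization of $v_1$ aside.

In the physics literature $v_1$ is expected to localize on the largest hub when $\sqrt M$ exceeds $\kappa$, which for power laws happens above the exponent $5/2$ \cite{GDOM,PC}. A single hub added to a random graph is analysed heuristically in \cite{NN,MZN}. Rigorous results on eigenvalues and localized eigenvectors created by large degrees include \cite{BBK,ADK1,ADK2,HM}. For generalized random graphs, Buc-d'Alch\'e and Knowles \cite{BK} prove semilocalization near the spectral edge, and localization at single vertices when the largest weights are well separated. To our knowledge, the localization threshold of $v_1$ for a general degree sequence has not been determined.

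\subsubsection{Arbitrary expected degrees}

We find this threshold without any assumption on the shape of the degree sequence. It is not given by comparing $\kappa$ with $\sqrt M$. Hubs of nearly maximal degree reinforce each other, and together they can carry an extended eigenvector that beats every single star even when $\kappa\ll\sqrt M$. In that case $\lambda_1\sim\sqrt M$ on both sides of the transition, so the transition cannot be seen in the first-order asymptotics of $\lambda_1$.

\subsubsection{Outline}

Section \ref{sub:main} states two theorems, one for the eigenvector and one for the eigenvalue. Section \ref{sub:disc} discusses them and applies them to power laws. The proofs are in Sections \ref{sec:vec} and \ref{sec:val}.

\subsection{Main results}\label{sub:main}

\subsubsection{Set-up}

The $d_i$ may depend on $n$. Self-loops are allowed, as in \cite{DGHHM}.

\begin{assumption}\label{ass}
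{\rm As $n\to\infty$, $M\ge(\log n)^{100}$ and $p:=M^2/m_1\to0$.}
\end{assumption}

\noindent
We have not optimized the exponent $100$. Put $w_i=d_i/\sqrt{m_1}$, so that $\Exp[A]=ww^t$ and $\|w\|^2=\kappa$. Define
\[
a_i(\lambda)=\lambda-\frac{d_i}\lambda,\qquad F(\lambda)=\sum_i\frac{w_i^2}{a_i(\lambda)}\quad(\lambda>\sqrt M).
\]
The function $F$ decreases from $\infty$ to $0$. Let $\theta>\sqrt M$ and $T>M$ be the unique solutions of
\begin{equation}\label{eq:T}
F(\theta)=1,\qquad\sum_i\exp\Big(-\frac{(T-d_i)^2}{2M}\Big)=\frac12 .
\end{equation}
The number $T$ is a proxy for the maximum degree. It satisfies $2\log2\le(T-M)^2/M\le2\log(2n)$. The \emph{index} of the degree sequence is
\[
\cF=F(\sqrt T)=\frac{\sqrt T}{m_1}\sum_i\frac{d_i^2}{T-d_i}.
\]

\subsubsection{Notation}

Let $H=A-ww^t$, $D_i=\sum_jA_{ij}$, $D_{\max}=\max_iD_i$ and $\ell=\log(1/p)$. We take $v_1$ to be a non-negative unit vector. With $\one_x$ the $x$-th coordinate vector, the \emph{star vector} at $x$ is
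\[
s_x=\frac1{\sqrt2}\Big(\one_x+\frac{A\one_x}{\sqrt{D_x}}\Big).
\]
An event holds \emph{with high probability} (whp) when its probability tends to $1$.

\subsubsection{Localization of the principal eigenvector}

\begin{theorem}\label{thm:vec}
Under Assumption \ref{ass}, the following hold, with convergence in probability:
\begin{itemize}
\item[{\rm(I)}] If $\limsup\cF<1$, then $\min_x\|v_1-s_x\|\to0$.
\item[{\rm(II)}] If $\liminf\cF>1$, then $\|v_1\|_\infty\to0$. Moreover, with $y_i=w_i/a_i(\lambda_1)$,
\[
\Big\|v_1-\frac{y+Hy/\lambda_1}{\|y+Hy/\lambda_1\|}\Big\|\to0 .
\]
\item[{\rm(III)}] If $M\le m_1^{2/5-\varepsilon}$ for some $\varepsilon>0$, then, whatever the behaviour of $\cF$,
\[
\min\big\{\|v_1\|_\infty,\ \min_x\|v_1-s_x\|\big\}\to0 .
\]
\end{itemize}
\end{theorem}

\subsubsection{Law of the principal eigenvalue}

\begin{theorem}\label{thm:val}
Under Assumption \ref{ass}, the following hold:
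\begin{itemize}
\item[{\rm(I)}] $\lambda_1/\theta\to1$ in probability.
\item[{\rm(II)}] If $\limsup\cF<1$, then $\lambda_1-\sqrt T$ is tight, and for every deterministic $\lambda=\sqrt T+O(1)$,
\[
\Pro(\lambda_1\le\lambda)=\prod_i\Pro\Big(\sum_jA_{ij}\gamma_j\le\lambda\Big)+o(1),
\qquad\frac1{\gamma_j}=\max\Big\{1,\ \lambda-\frac{d_j(\lambda+\cF)}{\lambda^2}\Big\}.
\]
\item[{\rm(III)}] If $\limsup\cF<1$ and $\ell\sum_iw_i^2/a_i(\sqrt T)^2\to0$, then
\[
\sup_{\lambda\in\mathbb R}\Big|\Pro(\lambda_1\le\lambda)-\Pro\big(\sqrt{D_{\max}}+\tfrac12\cF\le\lambda\big)\Big|\to0 .
\]
\end{itemize}
\end{theorem}

\subsection{Discussion}\label{sub:disc}
\mbox{}

\medskip\noindent{\bf 1.}
The equation $F(\theta)=1$ is the leading order of the equation for $\lambda_1$ derived heuristically by Nadakuditi and Newman \cite{NN}. The condition $\cF>1$ says that its root lies above $\sqrt T$, the level of the best star. A criterion of a similar type governs the edge of deformed Wigner matrices \cite{LS}. For one hub of weight $M$ among vertices of weight $d\asymp\sqrt M$ we get $\cF=d/\sqrt M+o(1)$, in agreement with the threshold $M=d(d+1)$ predicted in \cite{MZN}.

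\medskip\noindent{\bf 2.}
For power laws the index can be computed.

\begin{corollary}\label{cor}
Let $d_i=M(1+(i-1)/N)^{-1/(\tau-1)}$, where $N\ge1$ and $\tau\in[2+\varepsilon,3-\varepsilon]$ may depend on $n$. Suppose that $n^\varepsilon\le M\ll\sqrt{m_1}$ and $d_n\ll M$. Then
\[
\cF=(1+o(1))\,\frac{(3-\tau)\,\kappa\log M}{2\sqrt M}+o(1).
\]
Thus the transition of Theorem \ref{thm:vec} takes place at $\kappa=2\sqrt M/((3-\tau)\log M)$. If $\limsup\cF<1$, then the conclusion of Theorem \ref{thm:val}{\rm(III)} holds.
\end{corollary}

\noindent
When the mean degree is of order one, $\kappa\asymp M^{3-\tau}$. For fixed $\tau$, the eigenvector is then localized if $\tau>5/2$ and delocalized if $\tau\le5/2$. In particular, the critical exponent belongs to the delocalized phase.

\medskip\noindent{\bf 3.}
Comparing $\kappa$ with $\sqrt M$ can be wrong by a power of $n$. Give $N$ vertices the weight $M=n^{1/4}$ and all others the weight $1$. Then $\cF=(1+o(1))Np/\sqrt{2\log(2N)}+o(1)$. The transition is at $\kappa\sim\sqrt{\log n}$, while $\sqrt M=n^{1/8}$.

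\medskip\noindent{\bf 4.}
Since $\max\{\kappa,\sqrt M\}\le\theta\le\frac12(\kappa+\sqrt{\kappa^2+4M})$, Theorem \ref{thm:val}(I) interpolates between the two cases of \cite{CLV}. We regard this part as a by-product. A first-order approximation of $\lambda_1$ by the edge of a free model is also available from the general theory in \cite{BrvH,BCSvH}. The errors there are positive powers of $M$, whereas the gap between the two best stars can be as small as $\ell^{-1/2}$.

\medskip\noindent{\bf 5.}
We do not study the fluctuations of $\lambda_1$ in the delocalized phase, which contains the setting of \cite{DGHHM}. When $\cF\to1$, we do not compute the probabilities of the two alternatives in Theorem \ref{thm:vec}(III). The exponent $2/5$ appears because the squared coupling between a star and the extended state can be of order $M^{5/2}/m_1$. We expect superpositions of the two when this ratio does not vanish.

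\section{Proof of Theorem \ref{thm:vec}}\label{sec:vec}

As in \cite{DGHHM}, we view $A$ as a rank-one perturbation of $H$. Since $\|H\|/\lambda_1$ may tend to $1$, we replace the expansion in powers of $H$ by two Schur complements. The first removes the vertices of small weight and leaves a random graph on the hubs with an independent, nearly Gaussian potential. The second removes all hubs except the few with the highest potential. What remains is an almost diagonal matrix. As in \cite{ADK1,ADK2}, localization follows by comparing its off-diagonal part with the spacing of its diagonal.

\subsection{Reductions and scales}

Put $\Lambda=\sqrt M$, $L=\log n$, $\pi_i=d_i/m_1$ and $\eta=\ell^{-10}$. Then $\ell\le L$ and $\Lambda\ge L^{50}$. By \cite[Corollary 3.12 and Remark 3.13]{BvH}, a symmetric matrix of size at most $n$ with independent centered entries bounded by $1$, whose variances sum to at most $\sigma^2$ in each row, has norm at most $2.9\sigma+C\sqrt L$ whp. In particular, $\|H\|\le3\Lambda$ whp.

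By passing to subsequences we may assume that $\cF$ and $\kappa/\Lambda$ converge in $[0,\infty]$. If $\kappa/\Lambda\to\infty$, then $\cF\to\infty$, $\theta\sim\kappa$, and $H$ is negligible compared with $ww^t$. Hence $\lambda_1\sim\kappa$ and $v_1=w/\|w\|+o(1)$ whp. As $\|w\|_\infty^2=p$, both theorems hold in this case. From now on, $\kappa=O(\Lambda)$.

Let $\lambda_0$ be the smallest $\lambda\ge\sqrt T$ with $F(\lambda)\le2$. Then $\lambda_0\asymp\theta\asymp\Lambda$, $F(\lambda_0)=\min\{\cF,2\}$ and $\kappa\le2\lambda_0$. Fix $\delta,c\in(0,\frac1{100}]$. Constants may depend on $\delta$ and $c$, except those implicit in $O(\sqrt\delta)$ and $O(c)$. Put
\[
\Delta=c\sqrt\ell,\qquad g_i(\lambda)=\frac1{\max\{a_i(\lambda),\Delta\}},\qquad F_\Delta(\lambda)=\sum_iw_i^2g_i(\lambda),
\]
and abbreviate $a_i=a_i(\lambda_0)$, $g_i=g_i(\lambda_0)$. Note that $g_i(\lambda)=1/a_i(\lambda)$ for $\lambda\ge\lambda_0+\Delta$. We use the intervals
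\[
\cW=[\lambda_0-\tfrac14\Delta,\lambda_0+\tfrac14\Delta],\qquad\cI=[\lambda_0-\tfrac14\Delta,C_0\Lambda],
\]
where the constant $C_0$ satisfies $C_0\Lambda\ge\kappa+3(\Lambda+\theta+\lambda_0)$. The \emph{heavy} vertices form the set $\cH=\{x:d_x\ge\delta M\}$, and the \emph{light} vertices form its complement $\cL$. Light vertices have $a_i\ge\Lambda/2$, so the sets
\[
\cC=\{i:a_i\le3\sqrt\ell\},\qquad\cN=\{i:a_i\le3\Delta\}
\]
are contained in $\cH$. We record the identity
\begin{equation}\label{eq:id}
\sum_jp_{ij}\Big(\frac1{a_j}-\frac1{\lambda_0}\Big)=\frac{d_i}{\lambda_0^2}F(\lambda_0).
\end{equation}
The first lemma says that only a small power of $1/p$ vertices can come within distance $\Delta$ of the level $\lambda_0$.

\begin{lemma}\label{lem:count}
For large $n$ we have $a_i\ge1$ for all $i$, and
\begin{gather}
\sum_i\ee^{-a_i^2/2}\le1,\qquad p\sum_{x\in\cH}\frac1{a_x}\le C,\qquad\sum_{i\notin\cC}\ee^{-a_i\sqrt\ell/2}=o(1),\label{eq:c1}\\
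\sum_i\ee^{-(a_i-s)_+^2/2}\le2\ee^{3s\sqrt\ell}\qquad(0\le s\le\sqrt\ell).\label{eq:c2}
\end{gather}
Moreover, $|\cN|\le2p^{-9c}$, and $F_\Delta(\lambda)=F(\lambda_0)+O(c)+o(1)$ for $|\lambda-\lambda_0|\le\Delta$.
\end{lemma}

\begin{proof}
If $\lambda_0\ge\Lambda+L$, then all $a_i\ge L$. Otherwise $a_i\ge(1-O(L/\Lambda))(T-d_i)/\Lambda$. Terms with $a_i\ge L$ are negligible, so the first two claims follow from \eqref{eq:T}. The next follows from $F(\lambda_0)\le2$ and $w_x^2\ge\delta^2p$. It bounds the heavy part of the last sum in \eqref{eq:c1} by
\[
Cp^{-1}\max_{a\ge3\sqrt\ell}a\ee^{-a\sqrt\ell/2}=O(\sqrt{\ell p}).
\]
The light part is at most $n\ee^{-\Lambda/4}$. For \eqref{eq:c2}, use $(a_i-s)_+^2\ge a_i^2-6s\sqrt\ell$ on $\cC$ and $(a_i-s)^2\ge a_i\sqrt\ell$ off $\cC$. Taking $s=3\Delta$ bounds $|\cN|$. Taking $s=\sqrt\ell/10$ shows that the vertices with $a_i\le\sqrt\ell/10$ contribute $O(p^{7/10})$ to both $F_\Delta(\lambda)$ and $F(\lambda_0)$. For all other vertices $g_i(\lambda)=(1+O(c))/a_i$.
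\end{proof}

In particular $p\sum_{\cH}g_x^2\le C/\Delta$, which we use repeatedly. Write $H_\cH$ and $H_\cL$ for the diagonal blocks of $H$, $B$ for its $\cH\times\cL$ block, and $D'_x=\sum_{i\in\cL}A_{xi}$. Since $\sum_{\cH}\pi_x\le\kappa/(\delta M)$, every vertex has $O(\Lambda)$ heavy neighbours on average. The norm bound and Bernstein's inequality give, whp,
\begin{equation}\label{eq:crude}
\begin{gathered}
\|B\|\le3\Lambda,\qquad\|H_\cL\|\le3\sqrt\delta\Lambda,\qquad\|H_\cH\|=o(\Lambda),\\
\max_{i\in\cL}D_i\le2\delta M,\qquad\max_{x\in\cH}\big|D_x-D_x'-\Exp[D_x-D_x']\big|\le L\sqrt\Lambda .
\end{gathered}
\end{equation}

\subsection{The potential}

For $x\in\cH$ define
\[
Z_x=\frac{D_x'-\Exp[D_x']}{\lambda_0},\qquad\beta_x=\sum_{i\in\cL}p_{xi}\Big(\frac1{a_i}-\frac1{\lambda_0}\Big),\qquad k_x(\lambda)=\lambda-\frac{D_x'}\lambda-\beta_x .
\]
By \eqref{eq:id}, $0\le\beta_x\le2$. Hence $k_x(\lambda)=a_x(\lambda)-Z_x\lambda_0/\lambda+O(1)$ on $\cI$. The \emph{special} vertices form the set
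\[
S=\{x\in\cH:k_x(\lambda_0)\le2\Delta\}.
\]
Whether $x$ is special depends only on row $x$ of $B$.

The $Z_x$ are independent, and $\Pro(|Z_x|\ge z)\le3\ee^{-z^2/2}+n^{-3}$ for $z\ge0$ by Bernstein's inequality. For $x\in\cC$ the variance of $Z_x$ is $1+O(L/\Lambda)$. Let $\bar\Phi$ be the standard normal tail. By Cram\'er's theorem for bounded independent summands \cite{Fe}, the tail of a standardized sum with original standard deviation $\sigma$ is $\bar\Phi(z)(1+O((1+z^3)/\sigma))$ for $0\le z\le\sigma^{1/3}$. Together with the Berry-Esseen bound for $z<0$, this gives
\begin{equation}\label{eq:cramer}
\Pro(Z_x\ge z)=(1+o(\eta))\bar\Phi(z),\qquad x\in\cC,\ z\le L .
\end{equation}
Consequently,
\begin{equation}\label{eq:hazard}
\Pro(Z_x\ge z-s)\le(1+\eta)\ee^{6s\sqrt\ell}\,\Pro(Z_x\ge z),\qquad x\in\cC,\ s\ge0,\ z\le5\sqrt\ell .
\end{equation}

\begin{lemma}\label{lem:pot}
Whp the following hold, uniformly in $\lambda\in\cI$:
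\begin{itemize}
\item[{\rm(a)}] $|Z_x|\le\min\{L,\frac23\max\{a_x,3\sqrt\ell\}\}$ and $k_x(\lambda_0)\ge-\log\ell$ for all $x\in\cH$.
\item[{\rm(b)}] $S\subset\cC$ and $|S|\le p^{-10c}$.
\item[{\rm(c)}] $k_x(\lambda)\asymp1/g_x(\lambda)$ for $x\notin S$, and also for $x\in S$ when $\lambda\ge\lambda_0+\frac14\Delta$.
\item[{\rm(d)}] $p\sum_{x\in\cH\setminus S}|1/k_x(\lambda)-g_x(\lambda)|=o(1)$.
\end{itemize}
If $\lambda_0=\sqrt T$, then $(\sqrt T-\sqrt{D_{\max}})_+$ is tight.
\end{lemma}

\begin{proof}
Part (a) is a union bound based on \eqref{eq:c1}, which also gives $|\cC|\le C\sqrt\ell/p$. It implies $S\subset\cC$. By \eqref{eq:c2} with $s=3\Delta$ we have $\Exp[|S|]\le Cp^{-9c}$, which proves (b). Part (c) follows from (a), because $k_x$ and $a_x$ have derivatives in $[1,3]$. In (d), the set $\cN$ contributes $o(1)$. The other vertices contribute at most $Cp\sum_xg_x^2(1+|Z_x|)$, which has mean $O(1/\Delta)$.

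If $\lambda_0=\sqrt T$, then $\sum_\cC\ee^{-a_x^2/2}\ge\frac13$ by \eqref{eq:T} and \eqref{eq:c1}. Let $s$ be a large constant. If some $a_x\le s/2$, then $Z_x\ge a_x-s$ with probability at least $\bar\Phi(-s/2)-o(1)$. Otherwise
\[
\sum_{x\in\cC}\bar\Phi(a_x-s)\ge\tfrac13\inf_{a\ge s/2}\ee^{a^2/2}\bar\Phi(a-s),
\]
and the right side tends to infinity with $s$. By independence and \eqref{eq:cramer}, $\max_\cC(Z_x-a_x)$ is bounded below in probability. Finally, $(D_x'-T)/\sqrt T=Z_x-a_x+O(1)$.
\end{proof}

\subsection{Removing the light vertices}

Let $\Gamma=\diag(g_x)_{x\in\cH}$ and
\[
R(\lambda)=(\lambda-H_\cL)^{-1},\qquad K(\lambda)=\lambda-H_\cH-BR(\lambda)B^t .
\]
By \eqref{eq:crude}, $\|\lambda R(\lambda)-1\|=O(\sqrt\delta)$ on $\cI$.

\begin{lemma}\label{lem:light}
Write $K(\lambda)=\diag(k_x(\lambda))-H_\cH+\mathcal E(\lambda)$. Whp, $\|\Gamma^{1/2}\mathcal E(\lambda)\Gamma^{1/2}\|$ is $o(1)$ uniformly on $\cI$ and is at most $\eta$ on $\cW$. Also, $\|\Gamma^{1/2}BR(\lambda)w_\cL\|=o(1)$ uniformly on $\cI$ whp.
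\end{lemma}

\begin{proof}
\emph{Terms with two different edges.} For a deterministic symmetric matrix $Q$ on $\cL$, put $\Xi(Q)=BQB^t-\diag(\sum_iB_{xi}^2Q_{ii})$. We claim that
\begin{equation}\label{eq:chaos}
\Exp\big[\|\Gamma^{1/2}\Xi(Q)\Gamma^{1/2}\|\big]\le CL^2\sqrt\Lambda\,\|Q\| .
\end{equation}
Take $\|Q\|=1$. By \eqref{eq:c1} and $2d_id_j\le d_i^2+d_j^2$,
\begin{equation}\label{eq:two}
\sum_{x\in\cH}g_xp_{xi}\le\frac{Cd_i}M,\qquad\sum_{i,j}d_id_jQ_{ij}^2\le m_2 .
\end{equation}
By decoupling \cite[Section 6.1]{Ve}, the left side of \eqref{eq:chaos} is at most $4\Exp[\|\Gamma^{1/2}BY\|]$, where $Y=Q\tilde B^t\Gamma^{1/2}$ and $\tilde B$ is an independent copy of $B$. We use the matrix Bernstein inequality \cite[Theorem 6.1.1]{Tr}: for independent centered matrices $X_k$ with dimensions at most $n$ and $\|X_k\|\le r$,
\[
\Pro\Big(\Big\|\sum X_k\Big\|\ge s\Big)\le2n\,\ee^{-s^2/(2v+rs)},\qquad v=\max\Big\{\Big\|\sum\Exp[X_kX_k^t]\Big\|,\Big\|\sum\Exp[X_k^tX_k]\Big\|\Big\}.
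\]
Let $Y_i$ be the rows of $Y$, and put $P=\diag(\sqrt{d_i/M})$. Given $Y$, the matrix $\Gamma^{1/2}BY$ is such a sum over the entries of $B$, with
\[
r\le\max_i\|Y_i\|,\qquad v\le M\sum_i\pi_i\|Y_i\|^2+C\|PY\|^2 .
\]
The first term in $v$ has mean at most $C\kappa$, by \eqref{eq:two}. Again by \eqref{eq:two}, $PY$ is a sum over the entries of $\tilde B$ with $r\le1$ and $v\le\kappa+C$, and each $Y_i$ is one with $r\le1$ and $v\le C$. Thus $\Exp[\|PY\|]\le CL\sqrt\Lambda$ and $\Exp[\max_i\|Y_i\|]\le CL$. This proves \eqref{eq:chaos}.

Condition on $H_\cL$, expand $R(\lambda)=\sum_k\lambda^{-k-1}H_\cL^k$, and apply \eqref{eq:chaos} to each term. The supremum of $\|\Gamma^{1/2}\Xi(R(\lambda))\Gamma^{1/2}\|$ over $\cI$ then has conditional mean $O(L^2/\sqrt\Lambda)=o(\eta)$. The same expansion proves the last claim of the lemma, since $\Exp[\|\Gamma^{1/2}Bz\|^2]\le C\|z\|^2$ for fixed $z$, and $\|w\|^2=o(M)$.

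\smallskip\noindent\emph{Terms with one edge.} Put $q_i(\lambda)=R_{ii}(\lambda)-1/\lambda$. Then
\[
\sum_iB_{xi}^2R_{ii}=\frac{D_x'}\lambda+\sum_iA_{xi}q_i+\sum_i(p_{xi}^2-2A_{xi}p_{xi})R_{ii}.
\]
By Bernstein's inequality, whp the last sum is $O(p(\kappa+L)/\Lambda)=o(\eta)$ for all $x$ and $\lambda$. From $\lambda^2q_i=H_{ii}+(H_\cL RH_\cL)_{ii}$ we get
\[
|q_i|+\Lambda|q_i'|\le C\rho_i,\qquad\rho_i:=\frac{|H_{ii}|}M+\frac{(H_\cL^2)_{ii}}{\Lambda^3}\le\frac C\Lambda .
\]
The variable $M\sum_i\pi_i\rho_i$ has bounded mean, so it is at most $\log\ell$ whp. Bernstein's inequality given $H_\cL$ shows that whp, for all $x$,
\[
\sum_iA_{xi}\rho_i\le3\log\ell,\qquad\Big|\sum_i(A_{xi}-p_{xi})q_i(\lambda_0)\Big|\le\frac{CL}{\sqrt\Lambda}.
\]
The first bound shows that $\sum_iA_{xi}q_i(\lambda)$ varies by $O(\log\ell)=o(\Delta)$ on $\cI$ and by $o(\eta)$ on $\cW$. It remains to compare $\sum_ip_{xi}q_i(\lambda_0)$ with $\beta_x$, for which it suffices that
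\begin{equation}\label{eq:locallight}
M\sum_{i\in\cL}\pi_i\,|R_{ii}(\lambda_0)-1/a_i|=o(\eta)\quad\text{whp}.
\end{equation}
Schur's formula gives $1/R_{ii}=\lambda_0-H_{ii}-\la h,R^{(i)}h\ra$. Here $R^{(i)}$ is the resolvent with $i$ removed, and $h$ is the rest of row $i$ of $H_\cL$. The norm bound on $H_\cL$ passes to this minor. Given a minor that satisfies the bound, the quadratic form has variance at most $Cd_i/M$ and mean
\[
\sum_{j\in\cL\setminus\{i\}}p_{ij}(1-p_{ij})R^{(i)}_{jj}=\frac{d_i}{\lambda_0}+O\Big(\frac{d_i}M+d_i\sum_j\pi_j\rho_j^{(i)}\Big),
\]
where $\rho^{(i)}_j$ is the analogue of $\rho_j$ for the minor. The error has expectation $O(d_i/M)$, and so does $|H_{ii}|$. Hence, on the event \eqref{eq:crude}, $|R_{ii}-1/a_i|$ has expectation at most $CM^{-1}\sqrt{d_i/M}$. The left side of \eqref{eq:locallight} therefore has expectation at most $C\sqrt{\kappa/M}=o(\eta)$ on that event.
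\end{proof}

\begin{lemma}\label{lem:heavy}
$\Exp[\|\Gamma^{1/2}H_\cH\Gamma^{1/2}\|^2]\to0$.
\end{lemma}

\begin{proof}
Split $\cH$ into the blocks $\{x:2^j\Delta\le1/g_x<2^{j+1}\Delta\}$, $j\ge0$, with sizes $N_j$. By \eqref{eq:c1}, $\sum_jpN_j/(2^j\Delta)\le C$. Let $H^{jk}$ be the corresponding blocks of $H_\cH$, with diagonal blocks split into two triangular parts. By symmetrization and the contraction principle, $\Exp[\|H^{jk}\|^2]$ is at most a constant times the same quantity for an $N_j\times N_k$ matrix of i.i.d.\ Bernoulli$(p)$ entries with independent random signs. By Seginer's theorem \cite[Theorem 1.1]{Se}, this is at most a constant times the expected largest squared Euclidean norm of a row or column. These squared norms are binomial. An exponential moment bound gives, for $r\ge\ee$,
\[
\Exp[\|H^{jk}\|^2]\le C\Big(rp(N_j+N_k)+\frac{\log(N_j+N_k+2)}{\log r}\Big).
\]
Take $r=\sqrt\Delta$, and note that $\log(N_j+N_k+2)\le C(\ell+j+k)$. The squared norm of a matrix is at most the sum of the squared norms of its blocks. So the expectation in the lemma is at most
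\[
\sum_{j,k}\frac{\Exp[\|H^{jk}\|^2]}{2^{j+k}\Delta^2}\le\frac{Cr}\Delta+\frac{C\ell}{\Delta^2\log r}\to0 .\qedhere
\]
\end{proof}

Let $K_{00}$ be the restriction of $K$ to $\cH\setminus S$. Lemmas \ref{lem:pot}--\ref{lem:heavy} show that whp, in the sense of quadratic forms,
\begin{equation}\label{eq:form}
K_{00}(\lambda)=(1+o(1))\diag(k_x(\lambda))_{x\in\cH\setminus S},\qquad\lambda\in\cI .
\end{equation}
For $\lambda\ge\lambda_0+\frac14\Delta$ the same holds for the whole of $K(\lambda)$.

\subsection{The extended state}

Let $H_0$ be the restriction of $H$ to the complement of $S$. Put
\[
u(\lambda)=(\lambda-H_0)^{-1}w_{S^c},\qquad f(\lambda)=\la w,u(\lambda)\ra,\qquad y_i(\lambda)=w_ig_i(\lambda),
\]
where $u$ is extended by zero on $S$. Write $\hat u$ and $\hat f$ for the same objects with $S$ replaced by $\emptyset$, and put $\Delta_\lambda=\Delta+(\lambda-\lambda_0)_+$. To make estimates uniform in $\lambda$ we use that, for an interval $J$ and a point $\lambda_*\in J$,
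\begin{equation}\label{eq:sob}
\sup_J\phi^2\le2\phi(\lambda_*)^2+2|J|\int_J(\phi')^2 .
\end{equation}

\begin{lemma}\label{lem:ext}
Whp, uniformly in $\lambda\in\cI$,
\begin{gather*}
\lambda-H_0\ge\Delta_\lambda/C,\qquad f(\lambda)=F_\Delta(\lambda)+O(\sqrt\delta)+o(1),\\
\|u_\cH-y_\cH\|^2\le o(\|y_\cH\|^2)+Cp^{1-10c}.
\end{gather*}
For $\lambda\ge\lambda_0+\frac14\Delta$ the same holds for $H,\hat f,\hat u$. For $\hat u$ and $\lambda\ge\lambda_0+\Delta$, the term $Cp^{1-10c}$ can be dropped.
\end{lemma}

\begin{proof}
Let $B_0$ consist of the non-special rows of $B$, and put $J=\binom{1}{RB_0^t}$. Then
\[
(\lambda-H_0)^{-1}=(0\oplus R)+JK_{00}^{-1}J^t,\qquad\|J\|\le C .
\]
The first claim follows from \eqref{eq:form} and Lemma \ref{lem:pot}(c). The second follows from the same formula, the last claim of Lemma \ref{lem:light} and Lemma \ref{lem:pot}(b),(d).

For $x\in\cH$, let $u^{(x)}$ be defined as $u$ but with $S\cup\{x\}$ removed, and let $h$ be row $x$ of $H$. Since $S\setminus\{x\}$ does not depend on the edges at $x$, the vectors $h$ and $u^{(x)}$ are independent. If $x\notin S$, then Schur's formula and \eqref{eq:form} give
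\begin{equation}\label{eq:ux}
u_x=\frac{1+o(1)}{k_x(\lambda)}\big(w_x+\la h,u^{(x)}\ra\big).
\end{equation}
Passing to a minor preserves the lower bound on $\lambda-H_0$ and does not increase $f$. So the first two claims imply, for every $x\notin S$, the event
\[
\Omega_x=\big\{\|u^{(x)}\|^2\le C/\Delta_\lambda\text{ and }\|\partial_\lambda u^{(x)}\|^2\le C/\Delta_\lambda^3\text{ on }\cI\big\},
\]
which is independent of $h$. Let $\cI_j$ be the part of $\cI$ where $2^j\Delta\le\Delta_\lambda<2^{j+1}\Delta$. On it, $g_x(\lambda)\asymp g_{x,j}:=1/(a_x+2^j\Delta)$. Since $\Exp[\la h,z\ra^2]\le p\|z\|^2$ for fixed $z$, \eqref{eq:sob} shows that
\[
\frac1{p\sum_{\cH}g_{x,j}^2}\sum_{x\in\cH}g_{x,j}^2\Big(\one_{\Omega_x}\sup_{\cI_j}\la h,u^{(x)}\ra^2+pg_{x,j}^2(1+Z_x^2)\Big)
\]
has mean at most $C/(2^j\Delta)$. The sum of these variables over $j$ is therefore $o(1)$ whp. We insert this in \eqref{eq:ux} and use that $|1/k_x(\lambda)-g_x(\lambda)|\le Cg_x(\lambda)^2(1+|Z_x|)$ whenever $a_x(\lambda)\ge\Delta$. The remaining vertices lie in $S\cup\cN$ and add at most $Cp^{1-10c}$. The proof with $S$ replaced by $\emptyset$ is the same, and then no vertices remain if $\lambda\ge\lambda_0+\Delta$.
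\end{proof}

Since $A=H+ww^t$, it follows that whp
\begin{equation}\label{eq:sec}
\lambda_1>\lambda\iff\hat f(\lambda)>1,\qquad\text{for all }\lambda\ge\lambda_0+\tfrac14\Delta .
\end{equation}
If $\lambda_1$ lies in this range, then $\hat f(\lambda_1)=1$ and $v_1$ is a positive multiple of $\hat u(\lambda_1)$. We also note that $\lambda_1\ge\sqrt{D_{\max}}\ge(1-o(1))\Lambda$ whp. Hence
\begin{equation}\label{eq:lightentries}
\max_{i\in\cL}v_1(i)\le\max_{i\in\cL}\frac{\sqrt{D_i}}{\lambda_1}\le2\sqrt\delta .
\end{equation}

\begin{proof}[{\bf Proof of Theorem \ref{thm:vec}(II)}]
Let $F(\lambda_0)\ge1+2\varepsilon$ with $\varepsilon>0$, and take $c,\delta$ small. Lemmas \ref{lem:count} and \ref{lem:ext} give $\hat f(\lambda_0+\Delta)>1$ whp. Thus $t:=\lambda_1-\lambda_0>\Delta$ and $F(\lambda_1)\le1+\varepsilon$. We evaluate $y$, $\hat u$ and $R$ at $\lambda_1$. Since $a_i(\lambda_1)-a_i\le2t$ and $a_i(\lambda_1)\le3ta_i$,
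\[
\varepsilon\le F(\lambda_0)-F(\lambda_1)\le\sum_i\frac{2t\,w_i^2}{a_i\,a_i(\lambda_1)}\le6t^2\|y\|^2 .
\]
On the other hand $\|y\|_\infty^2\le p/t^2$, so $\|y\|_\infty^2\le6p\|y\|^2/\varepsilon$. By Lemma \ref{lem:ext},
\[
\hat u_\cH=y_\cH+o(\|y\|),\qquad\hat u_\cL=R(w_\cL+B^t\hat u_\cH)=y_\cL+\frac{B^ty_\cH}{\lambda_1}+O(\sqrt\delta)\|y\| .
\]
For small $\delta$ these relations give $\|y\|\le10\|\hat u\|$. Hence the heavy entries of $v_1$ are $o(1)$, and the light ones are bounded by \eqref{eq:lightentries}.

The other blocks of $Hy/\lambda_1$ have norm $O(\sqrt\delta)\|y\|$. For $H_\cH y_\cH$ and $H_\cL y_\cL$ this follows from \eqref{eq:crude}. For $By_\cL$, use $\|y_\cL-w_\cL/\lambda_1\|\le\delta\|y\|$ and $\Exp[\|Bw_\cL\|^2]\le\kappa\|w_\cL\|^2$. Letting $\delta\downarrow0$ completes the proof.
\end{proof}

\subsection{The localized states}

In this section $\lambda\in\cW$. Let $\cM(\lambda)$ be the Schur complement of $\lambda-H$ onto $S$, and put
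\[
b(\lambda)=w_S+H_{S,S^c}\,u(\lambda).
\]
Let $G(\lambda)$ be the inverse of the restriction of $\diag(k_x(\lambda))-H_\cH$ to $\cH\setminus S$. For $x\in S$, let $h_x$ be row $x$ of $H_\cH$ restricted to $\cH\setminus S$, and put
\[
W_x(\lambda)=\la h_x,G(\lambda)h_x\ra,\qquad\mu_x(\lambda)=k_x(\lambda)-W_x(\lambda).
\]
By Lemmas \ref{lem:pot} and \ref{lem:heavy}, whp $0\le G\le C\Gamma$ and $\la h_x,\Gamma h_x\ra=o(1/g_x)$. Therefore
\begin{equation}\label{eq:W}
p\|G\|_{\rm HS}^2\le C/\Delta,\qquad0\le W_x=o(\Delta),\qquad0\le-W_x'\le3\|G\|W_x=o(1),
\end{equation}
uniformly on $S\times\cW$. In particular $\mu_x'\ge1$ and $\mu_x(\lambda_0)\ge-o(\Delta)$.

\begin{lemma}\label{lem:special}
Whp, uniformly in $\lambda\in\cW$:
\begin{itemize}
\item[{\rm(a)}] $\|\cM(\lambda)-\diag(\mu_x(\lambda))\|\le\ell^{-5}$.
\item[{\rm(b)}] $\|b(\lambda)\|^2\le p^{1-11c}$.
\item[{\rm(c)}] The map $\zeta\mapsto\zeta+(\lambda-H_0)^{-1}H_{S^c,S}\,\zeta$ on $\mathbb R^S$ has bounded norm and sends each $\one_x$ to $\sqrt2s_x+O(\sqrt\delta)$.
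\end{itemize}
\end{lemma}

\begin{proof}
(a) The matrix $\cM$ is also the Schur complement of $K$ onto $S$. The matrix $\Gamma^{1/2}K\Gamma^{1/2}$ is bounded, its non-special block has a bounded inverse, and $1/g_x\le3\sqrt\ell$ on $S$. Dropping $\mathcal E$ from $K$ therefore changes $\cM$ by $O(\eta\sqrt\ell)$. What remains is
\[
\diag(k_x)-H_{S,S}-\big(\la h_x,Gh_z\ra\big)_{x,z\in S}.
\]
Condition on $B$ and on the edges inside $\cH\setminus S$. Since $p|S|^2\to0$, whp there is no edge inside $S$, and then $\|H_{S,S}\|\le p|S|$. For $x\ne z$, the entry $\la h_x,Gh_z\ra$ has second moment at most $p^2\|G\|_{\rm HS}^2\le Cp$, and its derivative has second moment at most $Cp/\Delta^2$. By \eqref{eq:sob}, the supremum of the squared Hilbert-Schmidt norm of the off-diagonal part has mean $O(p|S|^2)=O(p^{4/5})$.

(b) Condition on $S$ and $H_0$. This fixes $u$, and $\|u\|+\Delta\|u'\|\le C$. For $x\in S$, the row $h_x$ has its original law. The row $B_x$ is conditioned on $Z_x\ge z_0$, for some $z_0\le4\sqrt\ell$. Put $s=\max\{z_0,0\}$. We have $\one_{\{Z_x\ge z_0\}}\le\ee^{s(Z_x-s)}$ and, by \eqref{eq:cramer},
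\[
\Exp[\ee^{s(Z_x-s)}]\le2\ee^{-s^2/2}\le C\sqrt\ell\,\Pro(Z_x\ge z_0).
\]
So the conditional law is at most $C\sqrt\ell$ times the law tilted by $\ee^{sZ_x}$. Under the tilted law the edges are independent, with probabilities $p_{xi}(1+O(\sqrt\ell/\Lambda))$. For a fixed vector $z$, the conditional second moment of $\la B_x,z\ra$ is thus at most
\[
C\sqrt\ell\,(p+p\kappa\ell/M)\|z\|^2\le C\sqrt\ell\,p\|z\|^2 .
\]
By \eqref{eq:sob}, $\sup_\cW\|b\|^2$ has conditional mean at most $C\sqrt\ell\,p|S|$. Apply Markov's inequality.

(c) The non-special heavy part of the image is $\zeta'=-K_{00}^{-1}K_{\cH\setminus S,S}\,\zeta$. It has norm $o(\|\zeta\|)$, by Lemmas \ref{lem:light} and \ref{lem:heavy} and because $\|\Gamma\|/g_x\le C$ on $S$. The light part is $RB^t(\zeta+\zeta')=B^t\zeta/\lambda+O(\sqrt\delta)\|\zeta\|$. For $x\in S$ we have $D_x\sim D_x'\sim\lambda^2$ and $\|w_xw\|=o(\Lambda)$. Hence $B^t\one_x/\lambda=A\one_x/\sqrt{D_x}+o(1)$.
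\end{proof}

Define the level of a special vertex by $E_x=\sup\{\lambda\in\cW:\mu_x(\lambda)\le0\}$, with $\sup\emptyset=-\infty$, and put $E_*=\sup_SE_x$. Whp $E_*\le\lambda_0+o(\Delta)$. Let $\cG$ be the $\sigma$-algebra generated by $S$, $H_0$ and $H_\cH$. The functions $f$ and $W_x$ are $\cG$-measurable.

\begin{lemma}\label{lem:ties}
Let $t$ be $\cG$-measurable. Whp, if $E_*\ge\lambda_0-\frac1{10}\Delta$, then $|E_*-t|>\ell^{-2}$ and only one $x\in S$ has $E_x\ge E_*-\ell^{-2}$.
\end{lemma}

\begin{proof}
We work on the $\cG$-measurable event where $S\subset\cC$ and \eqref{eq:W} holds. Given $\cG$, the $Z_x$ with $x\in S$ are independent, and each is conditioned to lie above a threshold that is at most $4\sqrt\ell$. This conditioning preserves \eqref{eq:hazard}. For $s\in\cW$, the event $\{E_x\ge s\}$ has the form $\{Z_x\ge z_x(s)\}$, where $z_x\le5\sqrt\ell$ is $\cG$-measurable, increasing and $C$-Lipschitz.

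Let $t'\ge\lambda_0-\frac15\Delta$ be $\cG$-measurable, and let $t_x$ be the maximum of $t'$ and the $E_z$ with $z\ne x$. Condition on $\cG$ and on these $E_z$. If $t_x\le\lambda_0+\frac15\Delta$, then \eqref{eq:hazard} gives
\[
\Pro(t_x\le E_x<t_x+3\ell^{-2})\le C\ell^{-3/2}\,\Pro(E_x\ge t_x+3\ell^{-2}).
\]
The events on the right are disjoint for different $x$. So whp none of the events on the left occurs. Apply this with $t'=\lambda_0-\frac15\Delta$ and with $t'=\max\{t-\ell^{-2},\lambda_0-\frac15\Delta\}$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:vec}(I) and (III)}]
In (III) we may assume that $\cF\to1$, since (I) and (II) cover the other subsequences. In both cases $\lambda_0=\sqrt T$, so $\lambda_1\ge\lambda_0-\log\ell$ whp by Lemma \ref{lem:pot}. Take $c,\delta$ small.

In case (I), Lemmas \ref{lem:count} and \ref{lem:ext} and \eqref{eq:sec} show that whp $\lambda_1\in\cW$ and $1-f\ge1/C$ on $\cW$. Put $\sigma=1$.

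In case (III), $p\Lambda\le m_1^{-5\varepsilon/2}\le p^{2\varepsilon}$. Taking $11c\le\varepsilon$, we get $p^{1-11c}\le p^\varepsilon/\Lambda$. On $\cW$ we have $f\ge\frac12$, and hence $\|u\|^2\ge f^2/\kappa\ge1/(C\Lambda)$. Since $\|y\|_\infty^2\le p$, Lemma \ref{lem:ext} implies
\begin{equation}\label{eq:udeloc}
\|u_\cH\|_\infty=o(\|u\|).
\end{equation}
If $\lambda_1>\lambda_0+\frac14\Delta$, the same argument applies to $\hat u(\lambda_1)$, and with \eqref{eq:lightentries} it gives $\|v_1\|_\infty\le2\sqrt\delta$. So we may assume that $\lambda_1\in\cW$. Put $\sigma=\|u(\lambda_1)\|$. By Lemma \ref{lem:special}(b), $\|b\|/\sigma\le Cp^{\varepsilon/2}$.

We now treat both cases together, evaluating all functions at $\lambda_1$. With $\alpha=\la w,v_1\ra$, the first of the matrices
\[
\begin{pmatrix}\lambda_1-H&-w\\-w^t&1\end{pmatrix},\qquad
\begin{pmatrix}\cM&-b/\sigma\\-b^t/\sigma&(1-f)/\sigma^2\end{pmatrix}
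\]
is positive semi-definite and annihilates $(v_1,\alpha)$. The second is obtained from it by eliminating $S^c$ and rescaling the last coordinate. It is therefore positive semi-definite and annihilates $(\zeta,\sigma\alpha)$, where $\zeta$ is the restriction of $v_1$ to $S$. Moreover,
\begin{equation}\label{eq:decomp}
v_1=\alpha u+\zeta+(\lambda_1-H_0)^{-1}H_{S^c,S}\,\zeta .
\end{equation}
Up to an error of norm $2\ell^{-5}$, the second matrix is diagonal, with entries $\mu_x$ for $x\in S$ and $\mu_0=(1-f)/\sigma^2$. All these entries are at least $-2\ell^{-5}$. Call an entry \emph{small} if its absolute value is at most $\ell^{-3}$. The part of the null vector on the other entries has relative norm $O(\ell^{-2})$.

We claim that whp only one entry is small. If $\mu_x$ is small, then $\lambda_1=\lambda_0+o(\Delta)$, and both $E_x$ and $E_*$ are within $\ell^{-3}$ of $\lambda_1$. By Lemma \ref{lem:ties}, this happens for at most one $x$. In case (I), $\mu_0$ is not small. In case (III), let $t$ minimize $|1-f|$ on $\cW$. We have $f'=-\|u\|^2$, and $\|u\|$ varies by a bounded factor on $\cW$ because $\|u'\|\le C\|u\|/\Delta$. Hence $|\mu_0|\ge|\lambda_1-t|/C$. If $\mu_0$ and some $\mu_x$ were both small, then $|E_*-t|\le C\ell^{-3}$, which Lemma \ref{lem:ties} excludes. This proves the claim.

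If the small entry is $\mu_x$, then \eqref{eq:decomp}, $\|u\|\le\sigma$ and Lemma \ref{lem:special}(c) give $v_1=s_x+O(\sqrt\delta)$. If it is $\mu_0$, then $v_1=u/\|u\|+o(1)$, and \eqref{eq:udeloc} and \eqref{eq:lightentries} give $\|v_1\|_\infty\le2\sqrt\delta$. Let $\delta\downarrow0$.
\end{proof}

In case (I) the proof also shows that
\begin{equation}\label{eq:level}
|\lambda_1-E_*|\le\ell^{-3}\quad\text{whp}.
\end{equation}

\section{Proof of Theorem \ref{thm:val}}\label{sec:val}

\subsection{First-order asymptotics}

\begin{proof}[{\bf Proof of Theorem \ref{thm:val}(I)}]
We have $F(s\lambda)\le F(\lambda)/s$ for $s\ge1$. Also $\lambda_0\le\max\{\theta,\sqrt T\}$, so $\lambda_0+\Delta\le(1+o(1))\theta$. Fix $\varepsilon\in(0,1)$ and take $c,\delta$ small. Lemma \ref{lem:ext} gives $\hat f((1+\varepsilon)\theta)<1$ whp, so $\lambda_1\le(1+\varepsilon)\theta$ by \eqref{eq:sec}.

If $(1-\varepsilon)\theta\ge\lambda_0+\Delta$, the same argument gives $\lambda_1>(1-\varepsilon)\theta$. Otherwise it suffices to show that $\lambda_1\ge(1-o(1))\lambda_0$. If $\lambda_0=\sqrt T$, this follows from $\lambda_1\ge\sqrt{D_{\max}}$. If $\lambda_0>\sqrt T$, then $F(\lambda_0)=2$, so $\hat f(\lambda_0+\Delta)>1$ and $\lambda_1>\lambda_0$.
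\end{proof}

\subsection{The law in the localized phase}

From now on $\limsup\cF<1$, so $\lambda_0=\sqrt T$. Fix $c,\delta$ so that \eqref{eq:level} holds. Fix a deterministic $\lambda=\lambda_0+O(1)$ and evaluate all functions at $\lambda$. Then $\gamma_j\le1$ for all $j$, and $\gamma_j\sim g_j$ for $j\notin\cN$. Put $G_{zz}=0$ for $z\in S$.

The fluctuations of $\lambda_1$ can be as small as $\ell^{-1/2}$, so we need $G_{zz}$ to second order.

\begin{lemma}\label{lem:local}
Whp, for all $z\in\cH$,
\[
G_{zz}=\gamma_z+\gamma_z^2Z_z\one_{\{z\notin\cN\}}+r_z,\qquad\text{where}\quad|r_z|\le C\gamma_z,\quad p\sum_{z\in\cH}|r_z|=o(\ell^{-1/2}).
\]
\end{lemma}

\begin{proof}
The first bound follows from $G\le C\Gamma$ and Lemma \ref{lem:pot}(a). It makes the contribution of $S\cup\cN$ to the sum negligible. For other $z$, Schur's formula gives $1/G_{zz}=k_z-H_{zz}-\la h,G^{(z)}h\ra$, where $G^{(z)}$ is defined with $z$ removed and $h$ is the corresponding part of row $z$ of $H_\cH$.

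Whp $G^{-1}=(1+o(1))\diag(k_x)$ as quadratic forms, and this property passes to minors. Condition on $B$ and on such a minor. By Lemma \ref{lem:pot}(b),(d), $\la h,G^{(z)}h\ra$ has mean $\sum_\cH p_{zx}g_x+o(1)$. Its variance is at most $Cp\|G^{(z)}\|_{\rm HS}^2=o(1)$. Also $\Exp[|H_{zz}|]\le2p$. By \eqref{eq:id},
\[
\frac{\Exp[D_z']}\lambda+\beta_z+\sum_{x\in\cH}p_{zx}g_x=\frac{d_z}\lambda+\frac{d_z\cF}{\lambda^2}+o(1).
\]
Thus $1/G_{zz}=1/\gamma_z-Z_z-\xi_z$, where $\Exp[|\xi_z|\one_\Omega]=o(1)$ uniformly in $z$, for a single event $\Omega$ that holds whp. It follows that $G_{zz}-\gamma_z=G_{zz}\gamma_z(Z_z+\xi_z)$, and then $|r_z|\le Cg_z^2|\xi_z|+Cg_z^3Z_z^2$. Hence $\Exp[|r_z|\one_\Omega]=o(g_z^2)$, and we conclude by $p\sum_\cH g_z^2\le C/\Delta$.
\end{proof}

We use the following elementary fact. If $q_x,q_x'\in[0,1]$ and $q_x'=(1+o(1))q_x$ uniformly in $x$, then
\begin{equation}\label{eq:prod}
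\prod_x(1-q_x')=\prod_x(1-q_x)+o(1).
\end{equation}
Indeed, the difference is $o(\sum_xq_x)$, and both products tend to zero when $\sum_xq_x\to\infty$.

\begin{proof}[{\bf Proof of Theorem \ref{thm:val}(II)}]
\emph{Step 1: independent indicators.} Let $J_x$ be the indicator of $\{x\in S,\ k_x\le W_x\}$. By \eqref{eq:level} and Lemma \ref{lem:ties} with $t=\lambda$,
\[
\Pro(\lambda_1\le\lambda)=\Pro(J_x=0\text{ for all }x\in\cC)+o(1).
\]
Let $A'_{xz}$ be Bernoulli$(p_{xz})$ variables indexed by \emph{ordered} pairs of heavy vertices, independent of each other and of $B$. Since $S$ is a function of $B$, we can construct the graph so that $A_{xz}=A'_{xz}$ for $x\in S$ and $z\in\cH\setminus S$, while all other edges come from an independent source. Put
\[
V_x=\sum_{z\in\cH}A'_{xz}\gamma_z,\qquad I_x=\one_{\{k_x\le V_x\}} .
\]
The $I_x$ are independent. We will show that, for an event $\Omega$ that holds whp,
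\begin{equation}\label{eq:mismatch}
\Pro(\Omega,\ I_x\ne J_x)=o(\Exp[I_x])\qquad\text{uniformly in }x\in\cC .
\end{equation}
This implies
\begin{equation}\label{eq:indep}
\Pro(\lambda_1\le\lambda)=\prod_{x\in\cC}(1-\Exp[I_x])+o(1).
\end{equation}
Indeed, if $\sum\Exp[I_x]$ is bounded, then whp $I_x=J_x$ for all $x$. If it diverges, then $\sum I_x$ is concentrated, $\sum J_x\to\infty$ in probability, and both sides of \eqref{eq:indep} vanish.

\smallskip\noindent\emph{Step 2: proof of \eqref{eq:mismatch}.} Given $B$ and $G$, the difference $W_x-\sum_zA'_{xz}G_{zz}$ has mean absolute value $O(\sqrt p)$ for $x\in S$, by \eqref{eq:W}. So whp it is at most $\eta$ in absolute value for all $x\in S$. Let $\Omega$ be the intersection of this event with the event in Lemma \ref{lem:local}.

Fix $x\in\cC$, and define $G$ with $S\cup\{x\}$ in place of $S$. This makes no difference when $x\in S$, and it makes $G$ independent of $Z_x$ and of row $x$ of $A'$. In Lemma \ref{lem:local}, move the term $\gamma_x^2Z_x$ into $r_x$, and set all $r_z$ to zero if the bounds on them fail. Put
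\[
X=\sum_zA'_{xz}|r_z|+\Big|\sum_{z\notin\cN\cup\{x\}}A'_{xz}\gamma_z^2Z_z\Big| .
\]
The pair $(V_x,X)$ is independent of $k_x$. Suppose that $\Omega$ holds and $I_x\ne J_x$. If $x\notin S$, then $\Delta<k_x\le V_x$. If $x\in S$, then $k_x\ge0$ and $|k_x-V_x|\le X+\eta$.

Let $\Psi(s)=\Pro(k_x\le s)$. By \eqref{eq:hazard},
\begin{equation}\label{eq:Psi}
\Psi(s)\le\Psi(s+s')\le(1+\eta)\ee^{Cs'\sqrt\ell}\,\Psi(s),\qquad s\ge-1,\ s'\ge0 .
\end{equation}
Let $\Pro^*$ have density $\Psi(V_x)/\Exp[I_x]$ with respect to $\Pro$. Integrating over $k_x$ first, we get
\begin{equation}\label{eq:star}
\frac{\Pro(\Omega,\ I_x\ne J_x)}{\Exp[I_x]}\le\Pro^*(V_x>\Delta)+2\,\Exp^*\big[(1+o(1))\ee^{C\sqrt\ell X}-1\big].
\end{equation}
The change of measure affects only row $x$ of $A'$. By \eqref{eq:Psi}, under $\Pro^*$ the entry $A'_{xz}$ equals $1$ with probability at most $p_z^*=2p\ee^{C\gamma_z\sqrt\ell}$, whatever the other entries are. So the row is stochastically dominated by independent Bernoulli$(p_z^*)$ variables. Off $\cN$ we have $\gamma_z\sqrt\ell\le C$ and $p_z^*\le Cp$. The set $\cN$ is harmless, since $p|\cN|\ee^{C\sqrt\ell}\to0$ for every $C$. It follows that $\Exp^*[V_x]=O(1)$, and that for every constant $C'$,
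\[
\Exp^*\Big[\exp\Big(C'\sqrt\ell\sum_zA'_{xz}|r_z|\Big)\Big]\le\Exp\Big[\exp\Big(C\sqrt\ell\,p\sum_z|r_z|+o(1)\Big)\Big]\to1 .
\]
Let $X'$ be the second term of $X$, and put $\varsigma^2=\ell\sum_{z\notin\cN}A'_{xz}\gamma_z^4$. The $Z_z$ are centered and independent of the row, with $\Exp[\ee^{sZ_z}]\le\ee^{s^2}$ for $|s|\le1$. Given the row, $\exp(C'\sqrt\ell X')$ therefore has mean at most $1+C\varsigma\ee^{C\varsigma^2}$. By domination, every fixed exponential moment of $\varsigma^2$ is at most $\exp(C\ell p\sum_\cH g_z^4)\to1$. By the Cauchy-Schwarz inequality, the right side of \eqref{eq:star} tends to zero.

\smallskip\noindent\emph{Step 3: the explicit form.} Put $U_i=\sum_jA_{ij}\gamma_j$. For light $j$ we have $0\le\gamma_j-1/\lambda\le Cd_j/\Lambda^3$, and $\sum_\cL p_{xj}(\gamma_j-1/\lambda)=\beta_x+O(1/\Lambda)$. By Bernstein's inequality, $\sum_\cL A_{xj}\gamma_j=\lambda-k_x+O(\eta)$ with probability at least $1-n^{-3}$. The heavy part of $U_x$ is independent of the light part and has the law of $V_x$. By \eqref{eq:Psi},
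\[
\Pro(U_x>\lambda)=(1+o(1))\Exp[I_x]+O(n^{-3}),\qquad x\in\cC .
\]
For any $i$ and $1\le s\le3\sqrt\ell$, bounding the terms in $\cL$, $\cH\setminus\cN$ and $\cN$ separately gives
\[
\log\Exp[\ee^{sU_i}]\le\sum_jp_{ij}(\ee^{s\gamma_j}-1)\le\frac{sd_i}\lambda+\frac{s^2}2+C_1s
\]
for large $n$, where $C_1$ does not depend on the bound on $|\lambda-\lambda_0|$. Hence
\begin{equation}\label{eq:chernoff}
\Pro(U_i>\lambda)\le\exp\big(-s(a_i(\lambda)-C_1)+s^2/2\big).
\end{equation}
With $s=3\sqrt\ell$ and \eqref{eq:c1}, this gives $\sum_{i\notin\cC}\Pro(U_i>\lambda)\to0$. The product formula now follows from \eqref{eq:indep} and \eqref{eq:prod}.

Finally, take $\lambda=\lambda_0+C_1+t$ with fixed $t>0$, and use \eqref{eq:chernoff} with $s=a_i$ for $i\in\cC$. By \eqref{eq:c1}, $\Pro(\lambda_1>\lambda)\le\ee^{-t}+o(1)$. The lower tail is controlled by $\lambda_1\ge\sqrt{D_{\max}}$ and Lemma \ref{lem:pot}. This proves tightness.
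\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:val}(III)}]
Both $\lambda_1-\sqrt T$ and $\sqrt{D_{\max}}-\sqrt T$ are tight, so it suffices to consider $\lambda=\lambda_0+O(1)$. The extra assumption gives $\ell p\sum_\cH a_z^{-2}\to0$. Hence, for every constant $C'$,
\[
\log\Exp\big[\ee^{\pm C'\sqrt\ell(V_x-\Exp[V_x])}\big]\le C\ell p\sum_{z\in\cH\setminus\cN}\gamma_z^2+o(1)\to0 .
\]
By \eqref{eq:Psi}, $\Exp[I_x]=(1+o(1))\Psi(\Exp[V_x]+s)$ for any $s=o(\ell^{-1/2})$. The $k_x$ are independent, so \eqref{eq:indep} and \eqref{eq:prod} give
\[
\Pro(\lambda_1\le\lambda)=\Pro\big(k_x-\Exp[V_x]>s\text{ for all }x\in\cC\big)+o(1).
\]
We have $p\sum_\cH|\gamma_z-1/a_z|=o(1/\ell)$. By \eqref{eq:id} and \eqref{eq:crude}, whp for all $x\in\cC$,
\[
k_x-\Exp[V_x]=\lambda-\frac{D_x}\lambda-\cF+o(\ell^{-1/2})=\frac{(\lambda-\cF/2)^2-D_x}\lambda+o(\ell^{-1/2}).
\]
By Lemma \ref{lem:pot}(a) and \eqref{eq:crude}, whp all vertices outside $\cC$ have $D_i<(\lambda-\cF/2)^2$. Choosing $s$ to be plus and minus the error bound completes the proof.
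\end{proof}

\subsection{Power laws}

\begin{proof}[{\bf Proof of Corollary \ref{cor}}]
The terms of the sums that define $\kappa$ and $\cF$ decrease in $i$ and are $O(p)$. Comparing the sums with integrals and substituting $s=d_i/M$, we get
\begin{align*}
\kappa&=pN(\tau-1)\int_{d_n/M}^1s^{2-\tau}\,ds+O(p),\\
\cF&=\frac{pN(\tau-1)\sqrt T}M\int_{d_n/M}^1\frac{s^{2-\tau}}{T/M-s}\,ds+O(p).
\end{align*}
The first integral is $(1+o(1))/(3-\tau)$. The second is $\log(M/(T-M))+O(1)=(\frac12+o(1))\log M$. This proves the formula for $\cF$.

Let $\limsup\cF<1$, so that $pN/\Lambda=O(1/\log M)$. By \eqref{eq:c2}, the vertices with $a_i\le\sqrt\ell/10$ contribute $O(p^{7/10})$ to $\sum_iw_i^2/a_i^2$. By the same comparison with an integral, the others contribute $O(p+pN/(\Lambda\sqrt\ell))$. Hence
\[
\ell\sum_i\frac{w_i^2}{a_i^2}=O\Big(\frac{\sqrt\ell}{\log M}\Big)+o(1)\to0,
\]
and Theorem \ref{thm:val}(III) applies.
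\end{proof}

\end{document}
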